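# Inductive Inference via Hashing and a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (ECCC, 2025) proved that if time-bounded Kolmogorov complexity can be efficiently approximated, then the output of any efficient randomized program can be efficiently extrapolated. Their proof combines a chain rule for probabilistic Kolmogorov complexity, the inversion of auxiliary-input functions, universal extrapolation, and an analysis of computational depth.

We give a short, self-contained proof that uses none of these results. Random parities assign a weight to each possible continuation of the sequence, and a random walk on the binary tree turns the weights into predictions. Under the same assumption, this gives the same round complexity $O(s\epsilon^{-2}\delta^{-1})$ for $s$-bit programs, accuracy $\epsilon$, and confidence error $\delta$. The running time is fully polynomial, with no confidence-boosting step.

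## 1 Introduction

Solomonoff's theory of inductive inference [Sol64; Sol78] rests on one inequality. Suppose that a distribution $P$ satisfies $P(x)\ge 2^{-s}\mathcal D(x)$ for every sequence $x$. Then the Kullback–Leibler (KL) divergence from $\mathcal D$ to $P$ is at most $s$. This divergence is the total error made when $P$ is used to predict a sample of $\mathcal D$ symbol by symbol, so most predictions are accurate once there are many more than $s$ symbols. Solomonoff's prior dominates the output distribution of every short program in this way, but it is not computable.

Hirahara and Nanashima [HN25] showed that prediction becomes efficient for time-bounded programs if time-bounded Kolmogorov complexity is easy to approximate. Their argument passes through much of the theory of meta-complexity and one-way functions. A recent survey describes the proof of the time-bounded theorem as "significantly more involved" [GNO26, Section 5.2.2]. Can one instead construct an efficient $P$ that satisfies Solomonoff's inequality directly, by elementary means?

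## 2 Our Results

We construct such a $P$, up to a polynomial factor, and deduce the main theorem of [HN25, Theorems 2.1 and 6.1]. We use their assumption, $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$ (Definition 4.1), which follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ [Hir20; GKLO22].

**Theorem 2.1.** *If $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$, then there are a constant $C$ and a randomized polynomial-time algorithm $L$ with the following property. Let $n,m,s,t\ge1$ be integers and let $\epsilon,\delta\in(0,1]$. Let $\Pi$ be a randomized program of at most $s$ bits whose output begins with $x_1,\dots,x_m\in\{0,1\}^n$ after $t$ steps. If $m\ge Cs\epsilon^{-2}\delta^{-1}$, then*

$$\Pr_{i\sim[m],\;x_{<i}}\Big[\Delta_{\rm tv}\big(L(x_{<i};1^n,1^m,1^s,1^t),\ \mathcal X_i|x_{<i}\big)\le\epsilon\Big]\ge1-\delta .$$

*Here $\mathcal X_i|x_{<i}$ is the law of $x_i$ given $x_{<i}=(x_1,\dots,x_{i-1})$, and $\Delta_{\rm tv}$ is total variation distance.*

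The statement in [HN25] allows time polynomial in $t^{1/\delta}$, which we do not need. Theorem 2.1 follows from an efficient form of Solomonoff's inequality. Below, $\mathcal D_\Pi$ is the law of the first $N$ bits that $\Pi$ prints in $t$ steps, and a *predictor* is a distribution given by a circuit that computes its next-bit probabilities.

**Theorem 2.2.** *If $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$, then there is a randomized polynomial-time algorithm that, given $1^N$ and $1^t$ with $t\ge\max\{N,2\}$, outputs a predictor $P$ on $\{0,1\}^N$ such that, with probability at least $1-2^{-N}$,*

$$P(x)\ge t^{-O(1)}\,2^{-|\Pi|}\,\mathcal D_\Pi(x)\qquad\text{for all }\Pi\in\{0,1\}^{\le t}\text{ and }x\in\{0,1\}^N .$$

*Moreover, $\mathrm E_P[\mathrm{KL}(\mathcal D_\Pi\|P)]\le|\Pi|+O(\log t)$ for every such $\Pi$.*

### 2.1 Comparison with Earlier Proofs

The proof in [HN25] has four main components:

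1. A chain rule for probabilistic Kolmogorov complexity, obtained concurrently in [KK25]. It uses reconstruction for the direct product generator, that is, Goldreich–Levin decoding [GL89].
2. The nonexistence of auxiliary-input one-way functions, whose standard proof uses the generator of [HILL99].
3. The universal extrapolation theorem of [IL90; HN23], whose algorithm takes time exponential in computational depth.
4. An averaging lemma for computational depth, based on the slow growth law.

The survey [GNO26] presents the same approach. A revised version of the paper [HN25r] obtains polynomial running time from the chain rule together with an online algorithm that boosts the confidence. We therefore do not claim polynomial running time as new. Our contribution is the proof.

We keep one idea from the first component, namely choosing a number of random parities adaptively for each block, and we replace decoding by counting. One lemma about a random walk takes the place of the other three components and of the boosting. The only outside facts we use are the chain rule for KL divergence and the inequalities of Markov, Chebyshev, Hoeffding, Jensen, Bessel, and Pinsker.

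## 3 Technical Overviews

### 3.1 The Two Lemmas

Both lemmas involve the same parameter $B=t^{O(1)}$.

**Weights.** Given the blocks seen so far, Lemma 5.1 assigns an efficiently computable weight $\mu(w)$ to each candidate $w$ for the next block. The weights sum to at most $B$. However $x$ is cut into $b$ blocks, the product of their weights is at least $B^{-b}2^{-|\Pi|}\mathcal D_\Pi(x)$. Thus each block costs a factor of $B$.

The weight of $w$ is $2^{-k}$, where $k$ is the number of random parities of $w$ that can be shown to a randomness test without the test noticing. This adaptive choice of $k$ comes from [HN25, Section 5], which builds on [Hir18; Hir20; Hir22; GK22]. We analyze it with the calculation behind the leftover hash lemma [HILL99] and the seed-hitting idea behind the coding theorem of [LOZ22].

**Prediction.** The weights of a string and of its extensions need not be consistent, so they do not define conditional probabilities. Lemma 6.1 converts them into a predictor $Q$ that satisfies a dichotomy. For every $w$, either $Q(w)\ge\mu(w)/(4B)$, or $Q(v)>B\mu(v)$ for some prefix $v$ of $w$. In other words, $Q$ cannot fall far behind the weights unless it was far ahead of them earlier.

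The predictor comes from a Metropolis walk [MRRTT53] on the tree of prefixes. Sinclair and Jerrum [SJ89] introduced backtracking walks on this tree to sample using rough counts, and Rohatgi et al. [RSS+25] applied them to language generation with imperfect verifiers. Our walk need not mix. We stop it at a geometric time, as in personalized PageRank [ACL06], and analyze it as an electrical network [DS84].

### 3.2 Our Inference Algorithm

The algorithm predicts with $Q$ and starts a new block as soon as the current block $w$ satisfies $Q(w)>B\mu(w)$. Each completed block then gains a factor of $B$, which pays for its cost. By the dichotomy, the final unfinished block loses a factor of at most $4B$ beyond its cost. The total loss is at most $4B^2$, regardless of the number of blocks.

**Organization of This Paper.** Section 4 fixes notation. Sections 5 and 6 prove the two lemmas, and Section 7 derives both theorems.

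## 4 Preliminaries

Logarithms are to base 2, and $\lambda$ is the empty string. Every string counts as a prefix and an extension of itself. Throughout, $N\ge 1$ and $t\ge\max\{N,2\}$.

**Programs and Kolmogorov Complexity.** As in [HN25], we fix an efficient universal machine $U$ with a random tape and a one-way output tape. It simulates any fixed machine with constant additive overhead in description length and polynomial overhead in time. We write $\mathrm K^\tau(y)$ for the length of a shortest deterministic program that prints $y$ within $\tau$ steps, and $\mathrm K(y)$ for the same quantity without a time bound.

For $r\in\{0,1\}^t$, let $G_\Pi(r)$ be the output of $U$ on $\Pi$ after $t$ steps with random tape $r$, truncated or padded with zeros to $N$ bits. Let $\mathcal D_\Pi$ be the law of $G_\Pi(r)$ for uniform $r$.

**Definition 4.1.** For $c_0\ge0$, the problem $\mathrm{Gap}_{c_0}\mathrm{K^t}\text{-vs-}\mathrm K$ is to distinguish, on input $(y,1^{s_0},1^\tau)$, the *yes* case $\mathrm K^\tau(y)\le s_0$ from the *no* case $\mathrm K(y)>s_0+c_0\log(\tau|y|)$. The assumption $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$ says that this promise problem is in $\mathsf{pr\text{-}BPP}$ for some constant $c_0$.

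**Predictors.** A *predictor* is a distribution $P$ on $\{0,1\}^N$ together with a deterministic circuit that computes its next-bit probabilities $P(\beta\mid w)$, for $|w|<N$ and $\beta\in\{0,1\}$, as positive rational numbers. For $|w|\le N$, we write $P(w)$ for the probability that a sample begins with $w$. This is a product of next-bit probabilities, so it is efficiently computable.

**Probability Theory.** We use Pinsker's inequality, $\Delta_{\rm tv}(\mathcal D,P)^2\le\frac12\mathrm{KL}(\mathcal D\|P)$, and the chain rule for distributions of sequences $(x_1,\dots,x_m)$ [CT06]:

$$\mathrm{KL}(\mathcal D\|P)=\sum_{i=1}^m\mathrm E_{x\sim\mathcal D}\Big[\mathrm{KL}\big(\mathcal D(\cdot\mid x_{<i})\,\big\|\,P(\cdot\mid x_{<i})\big)\Big],$$

where the conditional distributions are those of $x_i$. All estimation is done by fixing coins in advance, as in [Adl78].

**Fact 4.2.** *Let $f(z)$ be the acceptance probability of a given randomized circuit on input $z$. In randomized time polynomial in the circuit size, $1/\eta$, and $N$, one can build a deterministic circuit computing a function $\tilde f$ with values in $[0,1]$ such that, with probability at least $1-2^{-N-1}$, we have $|\tilde f(z)-f(z)|\le\eta$ for all $z$.*

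*Proof.* If the inputs have $\ell$ bits, hardwire $O((\ell+N)/\eta^2)$ independent coin sequences and output the fraction that accept. Apply Hoeffding's inequality and a union bound over $z$. □

## 5 Weights from a Randomness Test

A *history* is a list, possibly empty, of nonempty strings of total length at most $N$. The following lemma is the only place where the assumption is used.

**Lemma 5.1.** *If $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$, then there are a constant $c\in\mathbb N$ and a randomized polynomial-time algorithm with the following property. Given $1^N$ and $1^t$, it outputs a circuit that computes an integer $k_\sigma(w)\in\{0,\dots,|w|\}$ for every history $\sigma$ and every $w\in\{0,1\}^{\le N}$. Put $\mu_\sigma(w):=2^{-k_\sigma(w)}$ and $B:=t^c$. With probability at least $1-2^{-N-1}$, both of the following hold.*

*(a) For every history $\sigma$, we have $\sum_{w}\mu_\sigma(w)\le B$.*

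*(b) For every $\Pi\in\{0,1\}^{\le t}$, every $x\in\{0,1\}^N$, and every partition $x=w_1\cdots w_b$ into nonempty blocks,*

$$\prod_{j=1}^b\mu_{(w_1,\dots,w_{j-1})}(w_j)\ \ge\ B^{-b}\,2^{-|\Pi|}\,\mathcal D_\Pi(x).$$

### 5.1 Random Parities

We view a string of length at most $N$ as a vector in $\mathbb F_2^N$ by padding it with zeros. For a list $Z=(z_1,\dots,z_\ell)$ of $\ell\le2N$ such vectors, define the random string

$$Y_Z:=\big(H,\ a_1,\dots,a_{2N},\ \langle a_1,z_1\rangle,\dots,\langle a_\ell,z_\ell\rangle,\ \xi_{\ell+1},\dots,\xi_{2N}\big),$$

where $H\in\mathbb F_2^{t\times(t+4)}$, $a_i\in\mathbb F_2^N$, and $\xi_i\in\mathbb F_2$ are uniform and independent. Its length $M=t(t+4)+2N^2+2N$ does not depend on $Z$, and $Y_\emptyset$ is uniform. We write $w^{\times k}$ for $k$ consecutive list entries equal to $w$.

The first claim says that many parities of a likely output make $Y_Z$ compressible.

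**Claim 5.2.** *There is a polynomial $\tau=\tau(t)$ with the following property. Let $|\Pi|\le t$, and let $x=w_1\cdots w_b\in\{0,1\}^N$ have nonempty blocks and probability $p:=\mathcal D_\Pi(x)>0$. Let $Z=(w_1^{\times k_1},\dots,w_b^{\times k_b})$ have $\ell\le N$ entries. Then, with probability at least $7/8$,*

$$\mathrm K^{\tau}(Y_Z)\le M-\ell+|\Pi|+\log(1/p)+O(b\log t).\tag{1}$$

*Proof.* Let $q:=\lceil\log(1/p)\rceil+4$. Since $p\ge2^{-t}$, we have $q\le t+4$. Let $H'$ consist of the first $q$ columns of $H$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the seeds $H'e$, for nonzero $e\in\mathbb F_2^q$, are uniform and pairwise independent. The number of such $e$ with $G_\Pi(H'e)=x$ has mean $(2^q-1)p\ge15$ and variance at most its mean. By Chebyshev's inequality, at least one such $e$ exists with probability at least $7/8$.

In that case, describe $Y_Z$ as follows. First give $N,t,|\Pi|,q,b$ and all the numbers $|w_j|$ and $k_j$, in $O(b\log t)$ self-delimiting bits. Then give $\Pi$, $e$, and the $M-\ell$ bits of $Y_Z$ other than the parities. A fixed decoder computes $x=G_\Pi(H'e)$, cuts it into blocks, and fills in the parities, all in time $\mathrm{poly}(t)$. □

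The second claim says that any test notices $k$ parities of only about $2^k$ strings.

**Claim 5.3.** *Fix any randomized test, and let $\Phi(Z)$ be the probability that $Y_Z$ passes it. For every list $Z$ with at most $N$ entries and all $d,k\le N$,*

$$\sum_{w\in\{0,1\}^d}\big(\Phi(Z,w^{\times k})-\Phi(Z)\big)^2\le2^k .$$

*Proof.* Let $Z$ have $\ell$ entries. Let $g(A,v)\in[0,1]$ be the probability that $Y_Z$ passes, given that $a_{\ell+1},\dots,a_{\ell+k}$ are the rows of $A$ and that $(\xi_{\ell+1},\dots,\xi_{\ell+k})=v$. Put $\chi_w(A,v):=2^k\,\mathbf 1[Aw=v]-1$. For uniform $(A,v)$,

$$\Phi(Z,w^{\times k})-\Phi(Z)=\mathrm E[g(A,Aw)]-\mathrm E[g(A,v)]=\mathrm E[g\chi_w].$$

For distinct $w,w'\in\{0,1\}^d$ we have $\Pr[Aw=v=Aw']=2^{-2k}$, and hence $\mathrm E[\chi_w\chi_{w'}]=0$. Also $\mathrm E[\chi_w^2]=2^k-1$. Bessel's inequality gives $\sum_w\mathrm E[g\chi_w]^2\le2^k\,\mathrm E[g^2]\le2^k$. □

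### 5.2 Proof of Lemma 5.1

**The test.** Take an algorithm for $\mathrm{Gap}_{c_0}\mathrm{K^t}\text{-vs-}\mathrm K$ with error at most $1/8$. Let $\tau$ be as in Claim 5.2, and let

$$s_0:=M-4-\lceil c_0\log(\tau M)\rceil=M-O(\log t).$$

A string $y\in\{0,1\}^M$ *passes* if the algorithm answers *no* on $(y,1^{s_0},1^\tau)$. If $s_0\le0$, we let every string pass. Let $\Phi(Z)$ be the probability that $Y_Z$ passes. At least a $7/8$ fraction of all $y$ satisfy $\mathrm K(y)>M-4$, so $\Phi(\emptyset)\ge3/4$.

**The weights.** Let $\gamma:=1/(20N)$, and use Fact 4.2 to build an estimate $\tilde\Phi$ of $\Phi$ with accuracy $\gamma$. Starting from $Z_\emptyset:=\emptyset$, define recursively

$$k_\sigma(w):=\max\big\{k\in\{0,\dots,|w|\}:\ \tilde\Phi(Z_\sigma,w^{\times k})\ge\tilde\Phi(Z_\sigma)-3\gamma\big\},\qquad Z_{(\sigma,w)}:=\big(Z_\sigma,\,w^{\times k_\sigma(w)}\big).$$

The value $k=0$ always qualifies, and $Z_\sigma$ has at most $N$ entries for every history $\sigma$. Thus $k_\sigma(w)$ is well defined and computable in polynomial time. For the rest of the proof, assume that $|\tilde\Phi-\Phi|\le\gamma$ on all lists. This holds with probability at least $1-2^{-N-1}$.

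**Proof of (a).** Fix $0\le k\le d\le N$. We show that at most $2^{k+1}/\gamma^2$ strings $w\in\{0,1\}^d$ have $k_\sigma(w)=k$. This is trivial if $k=d$. If $k<d$, then the value $k+1$ does not qualify for any such $w$, so

$$\Phi(Z_\sigma,w^{\times(k+1)})<\Phi(Z_\sigma)-\gamma,$$

and the bound follows from Claim 5.3. Summing over $d$ and $k$ gives $\sum_w\mu_\sigma(w)\le2(N+1)^2/\gamma^2$. This is at most $t^c$ for a large enough constant $c$.

**Proof of (b).** We may assume $p:=\mathcal D_\Pi(x)>0$. Let $Z:=Z_{(w_1,\dots,w_b)}$ have $\ell$ entries, so that the product in (b) equals $2^{-\ell}$. Each of the $b\le N$ blocks lowers $\tilde\Phi$ by at most $3\gamma$. Hence

$$\Phi(Z)\ge\Phi(\emptyset)-(3b+2)\gamma\ge\tfrac12 .$$

The right-hand side of (1) is positive. If it were at most $s_0$, then by Claim 5.2 the string $Y_Z$ would give a *yes* instance with probability at least $7/8$, and so $\Phi(Z)\le\frac18+\frac18$. It therefore exceeds $s_0=M-O(\log t)$, which means that

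$$\ell\le|\Pi|+\log(1/p)+O(b\log t).$$

This is (b) for a large enough constant $c$. □

## 6 Prediction from a Random Walk

Let $\mu\colon\{0,1\}^{\le N}\to(0,1]$ and $B\ge1$, and put $T:=12NB^2$ and $\theta:=1/(T+1)$. We regard $\{0,1\}^{\le N}$ as a binary tree and write $S_w$ for the subtree of extensions of $w$.

The *walk on $S_w$* starts at $w$ and repeats the following two steps, where $u$ is its current node.

1. With probability $\theta$, stop at $u$.
2. Otherwise, propose the parent, the left child, or the right child of $u$, each with probability $1/3$. If the proposed node $v$ exists and lies in $S_w$, move there with probability $\min\{1,\mu(v)/\mu(u)\}$. In all other cases, stay at $u$.

For $|w|<N$ and $\beta\in\{0,1\}$, let $p(\beta\mid w)$ be the probability that the walk on $S_w$ stops in $S_{w\beta}$. Note that $p(0\mid w)+p(1\mid w)\le1$.

**Lemma 6.1.** *Suppose that $\sum_w\mu(w)\le B$, and let $Q$ be a predictor with $Q(\beta\mid w)\ge p(\beta\mid w)/(1+\frac1{2N})$ for all $\beta$ and all $|w|<N$. If $w\in\{0,1\}^{\le N}$ satisfies $Q(v)\le B\mu(v)$ for every prefix $v$ of $w$, then*

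$$Q(w)\ge\frac{\mu(w)}{4B}.$$

*Proof.* For any node $z$, let $W_z$ be the transition matrix of step 2 on $S_z$, and let $e_z$ be the indicator row vector of $z$. The walk on $S_z$ stops according to the distribution

$$\pi_z=\theta\,e_z\sum_{j\ge0}(1-\theta)^jW_z^j=\theta\,e_z\big(I-(1-\theta)W_z\big)^{-1}.$$

Write $\pi:=\pi_\lambda$, $W:=W_\lambda$, and $F(z):=\pi(S_z)>0$. The formula above gives

$$\pi(v)=(1-\theta)\sum_u\pi(u)W(u,v)\qquad\text{for all }v\ne\lambda.\tag{2}$$

*Step 1: Conditioning on a subtree is the same as walking on it.* For $v\in S_z\setminus\{z\}$, column $v$ of $W$ is supported on $S_z$ and agrees there with column $v$ of $W_z$. By (2), the vector $\pi|_{S_z}\big(I-(1-\theta)W_z\big)$ is therefore a multiple of $e_z$. So $\pi|_{S_z}$ is proportional to $\pi_z$, and $p(\beta\mid z)=F(z\beta)/F(z)$. Multiplying along a path from the root and using $(1+\frac1{2N})^N\le2$, we get

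$$F(v)\le2Q(v)\qquad\text{for all }v.\tag{3}$$

*Step 2: Ohm's law.* Let $h:=\pi/\mu$, and let $v$ be a child of $u$. The only edge leaving $S_v$ joins $v$ to $u$. Summing (2) over $S_v$ thus gives

$$F(v)=(1-\theta)\big(F(v)+\pi(u)W(u,v)-\pi(v)W(v,u)\big).$$

We have $(1-\theta)/\theta=T$ and $\mu(u)W(u,v)=\mu(v)W(v,u)=\frac13\min\{\mu(u),\mu(v)\}$. Hence

$$F(v)=\frac T3\,\min\{\mu(u),\mu(v)\}\,\big(h(u)-h(v)\big).\tag{4}$$

In electrical terms, $F$ is the current and $h$ is the voltage.

*Step 3: The voltage at $w$ is high.* By (4), $h$ decreases down the tree. So $1=\sum_v\mu(v)h(v)\le B\,h(\lambda)$, that is, $h(\lambda)\ge1/B$.

Now let $v$ be a child of $u$ on the path from $\lambda$ to $w$. By (3) and the hypothesis,

$$F(v)=\min\{F(u),F(v)\}\le2B\min\{\mu(u),\mu(v)\}.$$

Then (4) gives $h(u)-h(v)\le6B/T=1/(2NB)$. The path has at most $N$ edges, so $h(w)\ge1/(2B)$. We conclude that

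$$Q(w)\ge\frac{F(w)}2\ge\frac{\pi(w)}2=\frac{h(w)\mu(w)}2\ge\frac{\mu(w)}{4B}.\qquad\square$$

## 7 Efficient Inductive Inference

### 7.1 The Universal Predictor

*Proof of Theorem 2.2.* Obtain $B$ and the weights $\mu_\sigma$ from Lemma 5.1. Let $p_\sigma(\beta\mid w)$ be the probabilities of Section 6 for the weights $\mu_\sigma$, and let $\eta:=1/(8N)$.

Given $\sigma$ and $w$, the walk on $S_w$ can be simulated with fair coins in time $\mathrm{poly}(t)$, up to total variation distance $\eta/2$. To do so, cut it off after $O(T\log(1/\eta))$ steps and round its probabilities. By Fact 4.2, we can build a circuit computing estimates $\tilde p_\sigma(\beta\mid w)\in[0,1]$ that, with probability at least $1-2^{-N-1}$, are within $\eta$ of $p_\sigma(\beta\mid w)$ for all $\sigma,w,\beta$. Define the predictors

$$Q_\sigma(\beta\mid w):=\frac{\tilde p_\sigma(\beta\mid w)+\eta}{\tilde p_\sigma(0\mid w)+\tilde p_\sigma(1\mid w)+2\eta}.$$

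We always have $Q_\sigma(\beta\mid w)\ge\eta/3$. When the estimates are accurate, we also have $Q_\sigma(\beta\mid w)\ge p_\sigma(\beta\mid w)/(1+4\eta)$, which is the condition in Lemma 6.1.

The predictor $P$ reads a sequence from left to right. It keeps a history $\sigma$ and a current block $w$, both initially empty, and handles each bit as follows.

> Predict the bit according to $Q_\sigma(\cdot\mid w)$, and then append the observed bit to $w$. If now $Q_\sigma(w)>B\mu_\sigma(w)$, *close* the block: append $w$ to $\sigma$ and reset $w$ to $\lambda$.

Once the circuits are fixed, this rule is deterministic and takes polynomial time.

With probability at least $1-2^{-N}$, the conclusions of Lemma 5.1 hold and all the estimates $\tilde p_\sigma$ are accurate. Assume this event, and fix $\Pi$ and $x$. The rule cuts $x$ into nonempty blocks $w_1,\dots,w_b$. Write $Q_j$ and $\mu_j$ for the predictor and the weights belonging to the history $(w_1,\dots,w_{j-1})$.

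Every closed block satisfies $Q_j(w_j)>B\mu_j(w_j)$, and all blocks but possibly the last are closed. If the last block is not closed, then $Q_b(v)\le B\mu_b(v)$ for every prefix $v$ of $w_b$. This includes $v=\lambda$, because $Q_b(\lambda)=\mu_b(\lambda)=1$. Lemma 6.1 then applies, so in either case $Q_b(w_b)\ge\mu_b(w_b)/(4B)$. By Lemma 5.1(b),

$$P(x)=\prod_{j=1}^bQ_j(w_j)\ \ge\ \frac{B^{b-1}}{4B}\prod_{j=1}^b\mu_j(w_j)\ \ge\ \frac{2^{-|\Pi|}\,\mathcal D_\Pi(x)}{4B^2}.$$

This proves the first assertion. Even when the event fails, $P(x)\ge(\eta/3)^N=(24N)^{-N}$ for all $x$. Therefore

$$\mathrm E_P[\mathrm{KL}(\mathcal D_\Pi\|P)]\le|\Pi|+\log(4B^2)+2^{-N}N\log(24N)=|\Pi|+O(\log t).\qquad\square$$

### 7.2 Proof of the Main Theorem

The round complexity in Theorem 2.1 does not depend on $t$, so we first remove the term $O(\log t)$. It matters only when there are so few programs that we can train on all of them.

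**Lemma 7.1.** *If $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$, then there are a constant $c_1\ge1$ and a randomized polynomial-time algorithm that, given $1^N,1^s,1^t$ with $1\le s\le t$, outputs a predictor $R$ on $\{0,1\}^N$ such that $\mathrm E_R[\mathrm{KL}(\mathcal D_\Pi\|R)]\le c_1s$ for all $\Pi\in\{0,1\}^{\le s}$.*

*Proof.* If $s\ge\log t$, use Theorem 2.2 directly. Otherwise, there are fewer than $2^{s+1}<2t$ programs $\Gamma$ of length at most $s$. For each of them, the product distribution $\mathcal D_\Gamma^{\otimes t}$ is generated by a program of length $O(\log t)$, within a common time bound $t'=\mathrm{poly}(t)$. Let $P$ be the predictor of Theorem 2.2 for length $tN$ and time bound $t'$.

For each $\Gamma$, choose $j\in\{0,\dots,t-1\}$ uniformly, sample $y\sim\mathcal D_\Gamma^{\otimes j}$, and define a predictor on $\{0,1\}^N$ by $R_\Gamma(w):=P(yw)/P(y)$. By the chain rule,

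$$\mathrm E[\mathrm{KL}(\mathcal D_\Gamma\|R_\Gamma)]=\frac1t\,\mathrm E\big[\mathrm{KL}(\mathcal D_\Gamma^{\otimes t}\|P)\big]\le\frac{O(\log t)}t=O(1).$$

Let $R$ be the uniform mixture of the $R_\Gamma$. Its next-bit probabilities $\sum_\Gamma R_\Gamma(w\beta)/\sum_\Gamma R_\Gamma(w)$ are computable in polynomial time. Since $R\ge2^{-s-1}R_\Pi$ pointwise, $\mathrm E[\mathrm{KL}(\mathcal D_\Pi\|R)]\le s+O(1)$. □

*Proof of Theorem 2.1.* Let $N:=mn$ and $C:=2c_1$. Replace $t$ by $\max\{t,N,s,2\}$, which does not change the first $N$ output bits of $\Pi$. Then $x_1\cdots x_m$ has law $\mathcal D_\Pi$.

On input $x_{<i}$, the algorithm $L$ builds the predictor $R$ of Lemma 7.1, independently of $x_{<i}$. It then samples $n$ further bits, one at a time, from $R(\cdot\mid x_{<i})$. It rounds the probabilities finely enough that the sampling error is at most $1/m\le\epsilon/2$.

Apart from this error, the output of $L$ has law $\mathrm E_R[R(\cdot\mid x_{<i})]$. Let $\Delta(x_{<i})$ be the total variation distance between that law and $\mathcal X_i|x_{<i}$. By Jensen's inequality, Pinsker's inequality, and the chain rule,

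$$\mathrm E_{i,x}\big[\Delta(x_{<i})^2\big]\le\mathrm E_{R,i,x}\Big[\Delta_{\rm tv}\big(\mathcal X_i|x_{<i},\,R(\cdot\mid x_{<i})\big)^2\Big]\le\frac{\mathrm E_R[\mathrm{KL}(\mathcal D_\Pi\|R)]}{2m}\le\frac{c_1s}{2m}\le\frac{\epsilon^2\delta}4 .$$

By Markov's inequality, $\Delta(x_{<i})\le\epsilon/2$ with probability at least $1-\delta$ over $i$ and $x_{<i}$. Adding the sampling error gives the theorem. □
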